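# Rényi Common Information with Finite-State Synthesizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed source simulation under a Rényi divergence of order $1+s\in(1,\infty]$, the codes known to be optimal use processors whose memory grows with the blocklength. We ask how much extra common randomness is needed when each processor has only $S$ internal states. For finite target distributions with full support, the extra rate is $O(1/S)$. If the target also has full rank, then either one state is optimal or no finite number of states is, and the latter holds for almost every target. For the doubly symmetric binary source with correlation in $(0,1)$, the extra rate is $\Theta(S^{-2})$. For $d$ independent such sources and finite $s$, we determine it up to a factor $S^{o(1)}$, and find that it depends on the Diophantine properties of an explicit weight vector. Its decay exponent is $2$ for commensurable weights and $2d/(2d-1)$ for almost all correlations, and it may fail to exist. The results for $s=\infty$ also apply to exact common information.

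## I. Introduction

How much must two processors remember in order to simulate correlated sources from as little common randomness as possible? In Wyner's setting [1] they need no memory: each passes a shared codeword through a memoryless channel. Yu and Tan [2] showed that Wyner's rate remains optimal under Rényi divergences of order in $(0,1]$.

Orders above one behave differently. In [2, Remark 1], memoryless synthesizers are shown to achieve a rate $C_{1+s}$, and truncating them to a typical set is proposed as a way to do better. The rate of truncated codes was corrected in [3] to a quantity $\Gamma$, defined below. At order $\infty$ the problem is equivalent to the exact common information problem of Kumar, Li, and El Gamal [4], as shown in [5]. The rate $\Gamma$ is optimal for the doubly symmetric binary source (DSBS) [5], [6]. Yu recently proved that it is optimal at order $\infty$ for all finite sources [7], and also settled the bivariate Gaussian case [8].

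A truncated synthesizer has to keep count of its past outputs, so its number of states grows with the blocklength. To our knowledge, the range between memoryless and unrestricted synthesizers has not been studied. It is not even evident whether a fixed finite memory can reach $\Gamma$.

### A. Main Contributions

We give each processor $S$ hidden states and study the resulting increase in the optimal rate. We prove an $O(1/S)$ bound for full-support sources, and an all-or-nothing dichotomy for those of full rank. For products of DSBSs and finite $s$, we prove bounds that match up to $S^{o(1)}$. For one DSBS they match up to a constant, for every $s\in(0,\infty]$.

Our converses start from Yu's opposite-order coupling [7]. Applied to a tilted synthesizer, it shows that the state of any nearly optimal processor must track a particular random walk. We then count the states this requires, one scale at a time. For achievability, we split an independent sequence exactly into finite-state pieces and apply Rényi soft covering [9], [10].

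The machine model is that of small-space sources [11]. A loss of order $S^{-2}$ is familiar from codes with a bounded running digital sum [12]. There the counter is part of the specification, whereas here its necessity must be proved. Diophantine approximation has appeared in finite-precision source coding [13] and in space–entropy bounds for a single sampler [14]. Coordination–memory trade-offs for exact-support generation are considered in [15]. Our use of arithmetic structure to control a random walk is inspired by Littlewood–Offord theory [16].

### B. Notation

Alphabets are finite and logarithms are natural. The target $\pi$ on $\mathcal X\times\mathcal Y$ has full support throughout. We fix $s\in(0,\infty]$ and put $\kappa=s/(1+s)$, with $\kappa=1$ and $1/s=0$ when $s=\infty$. The positive constants $c,K$ depend only on $(\pi,s)$ and may change from line to line.

For a nonzero function $a\ge0$, let $D_{1+s}(a\|\pi)=\frac1s\log\sum a^{1+s}\pi^{-s}$ and $D_\infty(a\|\pi)=\log\max(a/\pi)$. The Gibbs variational principle gives
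$$D_{1+s}(a\|\pi)=\max_{\gamma\ll a}\ \mathbb E_\gamma\Big[\log\frac a\pi-\frac1s\log\frac\gamma a\Big],\tag{1}$$
where $\gamma$ ranges over distributions. Relative entropy is written $D$.

A function $g(x,y)$ is extended bilinearly by $g(u,v)=\sum_{x,y} g(x,y)u(x)v(y)$. We write $\operatorname{osc}f=\max f-\min f$. For $z\in\mathbb R^d$, $\|z\|$ is the Euclidean distance from $z$ to $\mathbb Z^d$.

### C. Problem Formulation

A distribution $P$ on $\mathcal X^n$ is **$S$-state** if
$$P(x^n)=\sum_{z_1,\dots,z_n\in\{1,\dots,S\}}\ \prod_{t=1}^n\mathsf K_t(x_t,z_t|z_{t-1})$$
for a fixed $z_0$ and some stochastic kernels $\mathsf K_t$.

An $S$-state synthesis code of rate $R$ assigns $S$-state distributions $P_m$ on $\mathcal X^n$ and $Q_m$ on $\mathcal Y^n$ to each $m\in\{1,\dots,e^{nR}\}$. With $M$ uniform, it generates $P_{X^nY^n}=\mathbb E[P_M\otimes Q_M]$. Thus a processor may read $M$ and a clock, and use fresh private randomness, at no cost. Only what it retains about its own past is limited.

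Let $T^{(S)}_{1+s}$ be the infimum of the rates at which such codes achieve $D_{1+s}(P_{X^nY^n}\|\pi^n)\to0$. Without the state constraint, this is the Rényi common information $T_{1+s}$ of [2]. We study the gap
$$G(S):=T^{(S)}_{1+s}-T_{1+s},$$
which is nonincreasing in $S$. All our converses use only $\frac1nD_{1+s}\to0$, so every result also holds for the normalized divergence.

## II. Main Results

For distributions $u$ on $\mathcal X$ and $v$ on $\mathcal Y$, define
$$\Psi(u,v)=\max_\gamma\ \mathbb E_\gamma\Big[\log\frac{u\otimes v}{\pi}-\frac1s\log\frac{\gamma}{u\otimes v}\Big],\tag{2}$$
where $\gamma$ ranges over couplings of $u$ and $v$. The rates mentioned in the Introduction are
$$\Gamma=\min\sum_wp_w\Psi(u_w,v_w),\qquad C_{1+s}=\min\sum_wp_wD_{1+s}(u_w\otimes v_w\|\pi).$$
Both minima are over finite mixtures $\pi=\sum_wp_w\,u_w\otimes v_w$.

**Theorem 1 (General Sources).** *Let $\pi$ have full support and let $s\in(0,\infty]$.*

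*(i) We have $T^{(1)}_{1+s}=C_{1+s}$ and $\Gamma\le T_{1+s}\le T^{(S)}_{1+s}\le\Gamma+K/S$.*

*(ii) If the matrix $\pi$ has rank $\min\{|\mathcal X|,|\mathcal Y|\}$, the following are equivalent:*

- *(a) $G(S)=0$ for some finite $S$;*
- *(b) $G(1)=0$;*
- *(c) $\pi$ is a mixture of product distributions that minimize $D_{1+s}(u\otimes v\|\pi)$.*

*(iii) If $|\mathcal X|,|\mathcal Y|\ge2$, then for Lebesgue-almost every $\pi$ we have $G(S)>0$ for all $S$.*

*Remark 1.* Part (i) contains the identity $T_{1+s}=\Gamma$. This is due to [7] for $s=\infty$, and the same coupling yields it for finite $s$. It serves here only as the baseline.

*Remark 2.* Define the $S$-state exact common information as the infimum of $H(M)/n$ over all $n$ and all finite mixtures $\pi^n=\sum_mp_mP_m\otimes Q_m$ with $S$-state components. It equals $T^{(S)}_\infty$ (Appendix A), so every statement for $s=\infty$ also describes exact synthesis.

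The DSBS with correlation $\rho\in(0,1)$ is $\pi(x,y)=(1+\rho xy)/4$ on $\{\pm1\}^2$.

**Theorem 2 (DSBS).** *For every $\rho\in(0,1)$, $s\in(0,\infty]$ and $S\ge1$,*
$$c/S^2\le G(S)\le K/S^2.$$

The exponent $2$ is not universal. Put $b=\sqrt\rho$ and $J=\operatorname{artanh}\rho$, and define
$$\lambda(\rho)=\operatorname{artanh}b-\frac bs\int_0^{sJ}\frac{dk}{\sqrt{\rho+(1-\rho)e^{-4k}}},\tag{3}$$
with $\lambda(\rho)=\operatorname{artanh}b-J$ for $s=\infty$. The integrand is at most $1/b$ and $b>\rho$, so $\lambda(\rho)>0$.

For a product of $d$ DSBSs with correlations $\rho_1,\dots,\rho_d\in(0,1)$, let $\lambda=(\lambda_1,\dots,\lambda_d)$ with $\lambda_j=\lambda(\rho_j)$, and set
$$\Xi(S)=\inf_{\theta>0}\Big\{\frac{\|\theta\lambda\|^2}{\theta^2}+\frac{\theta^2}{S^2}\Big\}.$$
Taking $\theta=\sqrt S$, and noting that $\|\theta\lambda\|=\theta|\lambda|$ for small $\theta$, we obtain
$$c/S^2\le\Xi(S)\le K/S.\tag{4}$$

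**Theorem 3 (Products of DSBSs).** *For such a product the following hold.*

*(i) For $s\in(0,\infty]$, $G(S)\ge c/S^2$. If all ratios $\lambda_j/\lambda_1$ are rational, then also $G(S)\le K/S^2$.*

*(ii) For $s\in(0,\infty]$, $G(S)\ge\Xi(S)\,S^{-o(1)}$ as $S\to\infty$.*

*(iii) For $s\in(0,\infty)$, $G(S)\le K\,\Xi(S)$.*

Theorem 2 is part (i) with $d=1$. Informally, a processor stores a $\lambda$-weighted sum of its outputs in a counter of step $1/\theta$. The first term of $\Xi$ is the cost of rounding the weights. The second is the cost of keeping the counter within its range.

**Corollary 1.** *(i) Let $s<\infty$ and $d\ge2$. For almost every $(\rho_1,\dots,\rho_d)$,*
$$G(S)=S^{-\frac{2d}{2d-1}+o(1)}.$$
*(ii) Let $d=2$ and let $\lambda_2/\lambda_1$ be a Liouville number. Then $-\log G(S)/\log S$ has limit inferior $1$. If $s<\infty$, its limit superior is $2$.*

Hence, for every $s\in(0,\infty]$, the exponent $1$ in Theorem 1(i) cannot be improved, even on $4\times4$ alphabets.

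The upper bounds are proved in Appendix A and the corollary in Appendix C. The other assertions are proved in the next two sections.

## III. Converse Proof of Theorem 1

### A. Preliminary Lemmas

**Lemma 1.** *Suppose codes of rate $R$ satisfy $\frac1nD_{1+s}(P_{X^nY^n}\|\pi^n)\to0$. Then*
$$\mathbb E\,D_{1+s}(P_M\otimes Q_M\|\pi^n)\le nR+o(n),\qquad\bar\pi_n:=\frac1n\sum_tP_{X_tY_t}\to\pi.$$

*Proof.* For finite $s$, the first claim follows from $(\sum a_m)^{1+s}\ge\sum a_m^{1+s}$ and Jensen's inequality. For $s=\infty$, use $P_m\otimes Q_m\le e^{nR}P_{X^nY^n}$. The second claim follows from $nD(\bar\pi_n\|\pi)\le D(P_{X^nY^n}\|\pi^n)=o(n)$. ∎

Let $\pi_1,\dots,\pi_n$ be full-support sources, with functions $\Psi_t$ as in (2). Let $g_t$ be bilinear, with $\Phi_t:=\Psi_t-g_t\ge0$. For distributions $P,Q$ with coordinate marginals $\bar u_t,\bar v_t$, define
$$\Delta=D_{1+s}(P\otimes Q\|\pi_1\otimes\cdots\otimes\pi_n)-\sum_tg_t(\bar u_t,\bar v_t),\qquad F(x^n)=\sum_tg_t(x_t,\bar v_t).$$

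**Lemma 2.** *Let $P'\ll P$, and let $X^n\sim P'$ and $Y^n\sim Q$ be independent. Let $u_t$ be the law of $X_t$ given $X^{t-1}$, and $v_t$ the law of $Y_t$ given $Y_{t+1}^n$. Then*
$$\sum_t\mathbb E\,\Phi_t(u_t,v_t)+\mathbb E_{P'}F-\mathbb E_PF\le\Delta+\kappa^{-1}D(P'\|P).\tag{5}$$

*Proof.* We use the coupling of [7]. Draw $Y^n\sim Q$. For $t=1,\dots,n$, draw $X_t$ from $\gamma_t(\cdot|Y_t)$, where $\gamma_t$ attains $\Psi_t(u_t,v_t)$.

Suppose $X^{t-1}$ has its $P'$-law and is independent of $Y_t^n$. Given $(X^{t-1},Y_{t+1}^n)$, the pair $(X_t,Y_t)$ then has law $\gamma_t$, so $X_t$ has law $u_t$. Hence $X^t$ has its $P'$-law and is independent of $Y_{t+1}^n$. By induction, $\gamma=\prod_t\gamma_t$ couples $P'$ and $Q$, and each pair $(u_t,v_t)$ has the law specified in the lemma.

Since $P'\otimes Q=\prod_t u_t(x_t)v_t(y_t)$, inserting $\gamma$ in (1) gives
$$\Delta+\mathbb E_PF\ge\sum_t\mathbb E\,\Psi_t(u_t,v_t)-\kappa^{-1}D(P'\|P).$$
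By independence, $\sum_t\mathbb E\,g_t(u_t,v_t)=\mathbb E_{P'}F$, and (5) follows. ∎

Taking $P'=P$ in (5), and then optimizing over $P'$, gives respectively
$$\sum_t\mathbb E\,\Phi_t(u_t,v_t)\le\Delta,\qquad\log\mathbb E_Pe^{\kappa(F-\mathbb E_PF)}\le\kappa\Delta.\tag{6}$$
The second inequality forces the state to track the partial sums of $F$, in the following sense.

**Lemma 3.** *Let $P$ be $S$-state, with states $Z_t$, and let $W=\sum_tf_t(X_t)$. There are functions $\phi_t$ and numbers $\varepsilon_t\ge0$ with $\sum_t\varepsilon_t=\log\mathbb Ee^{W-\mathbb EW}$ such that, for all $t<t'$,*
$$\mathbb E\Big|\phi_{t'}(Z_{t'})-\phi_t(Z_t)-\sum_{i=t+1}^{t'}f_i(X_i)\Big|\le\varepsilon+\sqrt{2\varepsilon},\qquad\varepsilon=\sum_{i=t+1}^{t'}\varepsilon_i.$$

*Proof.* Set
$$\phi_t(z)=-\log\mathbb E\big[e^{\sum_{i>t}f_i(X_i)}\,\big|\,Z_t=z\big],\qquad r_t=f_t(X_t)-\phi_t(Z_t)+\phi_{t-1}(Z_{t-1}).$$
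Then $\mathbb E[e^{r_t}|X^{t-1},Z^{t-1}]=1$, so $\varepsilon_t:=-\mathbb Er_t\ge0$. These numbers have the stated sum by telescoping. The variable $r=r_{t+1}+\dots+r_{t'}$ satisfies $\mathbb Ee^r=1$ and $\mathbb Er=-\varepsilon$. Pinsker's inequality gives $\mathbb E|r|\le\varepsilon+2\mathbb E(e^r-1)^+\le\varepsilon+\sqrt{2\varepsilon}$. ∎

### B. Lower Bounds in Part (i)

Keep the continuous function $\Psi$ fixed. The minimum of $\sum p_w\Psi(u_w,v_w)$ is a finite convex function of the mixture $\sum p_wu_w\otimes v_w$. It has a supporting hyperplane at the interior point $\pi$. Thus there is a bilinear $g\le\Psi$ with $\mathbb E_\pi g=\Gamma$, and $g=\Psi$ at every component of an optimal mixture.

With $g_t=g$, Lemma 1 and (6) give
$$0\le\mathbb E\,\Delta(P_M,Q_M)\le n(R-\Gamma)+o(n),\tag{7}$$
so $T_{1+s}\ge\Gamma$. When $S=1$, the divergence of each component is additive over $t$. The same argument, with $D_{1+s}(u\otimes v\|\pi)$ in place of $\Psi$ and additivity in place of Lemma 2, gives $T^{(1)}_{1+s}\ge C_{1+s}$.

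### C. Proof of Part (ii)

We first show that $\Phi=\Psi-g$ satisfies, for some $c_0>0$,
$$\Phi(u,v)\ge c_0\quad\text{whenever}\quad\min u\le c_0\ \text{ or }\ \min v\le c_0.\tag{8}$$
Write
$$\Psi(u,v)=-H(u)-H(v)+\max_\gamma\{-\mathbb E_\gamma\log\pi-I_\gamma(X;Y)/s\}.$$
Suppose $u(x_0)=0$, and let $u'=(1-\epsilon)u+\epsilon\delta_{x_0}$. Replacing $x_0$ by a fresh sample from $u$ turns a coupling of $(u',v)$ into a coupling of $(u,v)$ without increasing the mutual information. Therefore
$$0\le\Phi(u',v)\le\Phi(u,v)-\epsilon\log(1/\epsilon)+O(\epsilon),$$
and so $\Phi(u,v)>0$. Symmetry and compactness yield (8).

We have $\Psi(u,v)\le D_{1+s}(u\otimes v\|\pi)$ by (1). Lemma 10 in Appendix A, applied to the constant function $\min\Psi$, gives equality at every minimizer of $\Psi$. So the two functions have the same minimum. Hence (c) implies $C_{1+s}=\min\Psi\le\Gamma$, which is (b). Clearly (b) implies (a).

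Now assume (a). If $g$ is constant, every component of an optimal mixture minimizes $\Psi$, and (c) follows. We suppose that $g$ is not constant and derive a contradiction.

By the rank assumption, at least one of
$$\sum_x\operatorname{osc}g(\cdot,\pi(x,\cdot)),\qquad\sum_y\operatorname{osc}g(\pi(\cdot,y),\cdot)$$
is positive. For example, if the rows of $\pi$ span $\mathbb R^{\mathcal Y}$, vanishing of the first sum makes $g$ a function of $y$, and vanishing of the second then makes it constant. By symmetry, assume that the first sum is positive.

By (7) and a diagonal argument, there are $S$-state codes with $n\to\infty$, $\mathbb E\Delta=o(n)$ and $\bar\pi_n\to\pi$. For each message $m$, put $f_t=\kappa g(\cdot,\bar v_t)$. Since $\operatorname{osc}$ is a seminorm, the average of $\operatorname{osc}f_t$ over $(m,t)$ is at least $\kappa\sum_x\operatorname{osc}g(\cdot,\bar\pi_n(x,\cdot))$. The functions $f_t$ are uniformly bounded. So for some fixed $\beta>0$, at least a fraction $\beta$ of the pairs $(m,t)$ satisfy $\operatorname{osc}f_t\ge\beta$.

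Cut time into windows of fixed length $k\ge2S^2/\beta$. For large $n$, at least a fraction $\beta/3$ of the message–window pairs contain $S^2$ or more such times. By (6) and Lemma 3, we can choose one of these pairs for which
$$\sum_{t\in\text{window}}\big(\mathbb E\,\Phi(u_t,v_t)+\varepsilon_t\big)=o(1).$$

By (8), $\mathbb P(\min u_t\le c_0)=o(1)$ throughout this window. Hence every string in $\mathcal X^k$ occurs there with probability at least $c_0^k-o(1)$. By Lemma 3, the sum $\sum f_t(x_t)$ for *every* string therefore lies within $o(1)$ of one of at most $S^2$ numbers, determined by the states at the two ends of the window.

On the other hand, switch $S^2$ suitable coordinates, one at a time, from a minimizer of $f_t$ to a maximizer. This produces $S^2+1$ sums that are pairwise at least $\beta$ apart, a contradiction. ∎

### D. Proof of Part (iii)

Almost every $\pi$ has full rank and hence is not a product. By part (ii), it suffices to show that the minimizer in (c) is almost always unique.

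For $s<\infty$, the map $A\mapsto\min_{u,v}\sum A(x,y)(u(x)v(y))^{1+s}$ is concave and homogeneous on positive matrices. Each minimizer supplies the supergradient $(u\otimes v)^{1+s}$. The minimizer is therefore unique wherever the map is differentiable, which is almost everywhere. Now take $A=\pi^{-s}$.

For $s=\infty$, minimizers correspond to nonnegative rank-one matrices of largest total mass lying entrywise below $\pi$. Such a matrix is positive. Its logarithm maximizes a strictly convex function over the polyhedron of matrices $a(x)+a'(y)\le\log\pi(x,y)$, so it is a vertex. Its tight entries therefore contain a spanning tree of the complete bipartite graph on $\mathcal X\sqcup\mathcal Y$, and this tree determines the matrix.

The mass is then a homogeneous Laurent polynomial in $\pi$, whose terms of the form $\pi(x,y)$ are exactly the edges of the tree. Different trees give different polynomials, which agree only on a null set. ∎

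## IV. Converse Proofs of Theorems 2 and 3

### A. Reduction to Counting States

Identify a distribution on $\{\pm1\}$ with its mean. The following lemma is a stability version of the DSBS calculation in [5], [6].

**Lemma 4.** *For one DSBS, let $\tau=\lambda(\rho)/b$. For all $\xi,\eta\in[-1,1]$,*
$$\Psi(\xi,\eta)-\Psi(b,b)-\tau(\xi\eta-\rho)\ \ge\ \frac16\Big(\frac{(\xi+\eta)^2}4-\rho\Big)^2+\frac{(\xi-\eta)^2}4.$$

For the product source, we apply Lemma 2 to the $nd$ individual bits, using $g_j(x,y)=\Psi_j(b_j,b_j)+\tau_j(xy-\rho_j)$ for component $j$. With Lemma 1, this gives $T_{1+s}\ge\sum_j\Psi_j(b_j,b_j)$.

Conversely, $\pi$ is the uniform mixture, over $w\in\{\pm1\}^d$, of independent bits with means $w_jb_j$. Superadditivity of relative entropy in (2) gives $\Gamma\le\sum_j\Psi_j(b_j,b_j)$. By Theorem 1(i) equality holds, and so (7) is valid for this choice of $g_j$.

Let $\mu$ be the product distribution on $\{\pm1\}^d$ with mean vector $\mathbf b=(b_1,\dots,b_d)$.

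**Lemma 5.** *There is $c_1>0$ such that, if $G(S)<c_1\delta$, then for all large $n$ some $S$-state $P$ satisfies*
$$D(P\|\mu^n)\le n\delta,\qquad\log\mathbb E_Pe^{W-\mathbb E_PW}\le n\delta,\qquad\text{where } W=\kappa\sum_t\langle\lambda,X_t\rangle.$$

Fix this $P$ and take $\phi_t$ from Lemma 3. Let $t$ be uniform on $\{1,\dots,n\}$ and independent of the process, and put $V=\phi_t(Z_t)/(2\kappa)$. Given $t$, the variable $V$ takes values in a set $\mathcal V_t$ of at most $S$ points. Let
$$N(y,r)=|\mathcal V_t\cap[y-r,y+r]|.$$
From now on $m$ denotes a length, and $\Sigma_m=\frac12\sum_{i\le m}\langle\lambda,\tilde X_i-\mathbf b\rangle$ with $\tilde X_i$ i.i.d. from $\mu$. Put $L=\lceil\log^2S\rceil$, with $S\ge2$.

The hidden state may be correlated with future outputs. Nevertheless, $V$ is approximately a sum with an independent random walk.

**Lemma 6.** *For every $m\ge1$, the pair $(t,V)$ can be coupled with $(\hat V,\Sigma_m)$ so that $\Sigma_m$ is independent of $(t,\hat V)$ and, for all $\epsilon>0$,*
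$$\mathbb P(|V-\hat V-\Sigma_m|>\epsilon)\le K\frac{mL\delta+\sqrt{mL\delta}}\epsilon+\sqrt{m\delta+\frac{\log S}L}+\frac{mL}n.$$

Lemmas 4–6 are proved in Appendix B. We always take $n$ so large that the last term is negligible.

**Lemma 7.** *Let $h\in(0,\infty]$. Suppose that, in some coupling, $\Sigma$ is independent of $(t,\hat V)$ and*
$$\mathbb P(|V-\hat V-\Sigma|>\epsilon)\le\beta,\qquad\mathbb P(|\Sigma|>h)\le\beta,\qquad\sup_y\mathbb P(|\Sigma-y|\le2\epsilon)\le q.$$
*Then, with probability at least $1-3\beta$,*
$$N(V,\epsilon)\le(q/\beta)\,N(V,2h+3\epsilon).\tag{9}$$

*Proof.* Summing over the points of $\mathcal V_t$ gives
$$\mathbb E\big[N(\hat V+\Sigma,2\epsilon)1\{|\Sigma|\le h\}\,\big|\,t,\hat V\big]\le qN(\hat V,h+2\epsilon).$$
Apply Markov's inequality conditionally. Outside the two exceptional events, $N(V,\epsilon)\le N(\hat V+\Sigma,2\epsilon)$ and $N(\hat V,h+2\epsilon)\le N(V,2h+3\epsilon)$. ∎

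The event (9) involves only $(t,V)$. We may therefore combine several scales by a union bound, even though their couplings differ. We also use the following consequence of the Berry–Esseen theorem:
$$\sup_y\mathbb P(|\Sigma_m-y|\le2\epsilon)\le K\epsilon/\sqrt m\qquad(\epsilon\ge1).\tag{10}$$

### B. Lower Bound in Theorem 3(i)

Suppose $G(S)<c_1\delta$ with $\delta=\alpha^2/S^2$, where $\alpha>0$ is a small constant and $S$ is large. Apply Lemmas 6 and 7 twice, with $\beta=1/10$.

1. Take $m=S$, $\epsilon=1$ and $h=h_1:=K\sqrt S$. This $h$ is admissible by Chebyshev's inequality, and (10) gives $q=K/\sqrt S$.
2. Take $m=\lceil S^2/\alpha\rceil$, $\epsilon=2h_1+3$ and $h=\infty$. The bound in Lemma 6 is at most $\sqrt{2\alpha}+o(1)$, and (10) gives $q=K\sqrt{\alpha/S}$.

With positive probability both instances of (9) hold, and then
$$1\le N(V,1)\le K\cdot S^{-1/2}\cdot\sqrt{\alpha/S}\cdot S=K\sqrt\alpha.$$
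This is false for small $\alpha$. Thus $G(S)\ge c/S^2$ for large $S$, and by monotonicity for all $S$. ∎

### C. Proof of Theorem 3(ii)

Fix $\nu\in(0,1)$, write $\Xi=\Xi(S)$, and put
$$\Lambda=S^\nu,\qquad\Theta=S\sqrt{\Xi/2},\qquad\delta=\Xi\Lambda^{-6}.$$
By the definition of $\Xi$,
$$\|\theta\lambda\|^2\ge\theta^2\,\Xi/2\qquad(|\theta|\le\Theta).\tag{11}$$

**Lemma 8.** *Let $\Lambda^2/\Theta\le\epsilon<1$ and $m=\lfloor\epsilon^2/(\delta\Lambda)\rfloor$. Let $\psi$ be the density of $\Sigma_m+(\epsilon/\Lambda)\mathsf N$, where $\mathsf N$ is an independent standard normal variable. As $S\to\infty$,*
$$\int|\psi(z)-\psi(z-y)|\,dz\to0$$
*uniformly in $\epsilon$ and in $|y|\le\Lambda\epsilon$.*

*Proof.* By (4), $\Theta^2\Xi\le K$, so $c\Lambda^9\le m\le KS^2\Lambda^5$ for large $S$. Take Fourier transforms with respect to the character of period one. The variable $\Sigma_1$ is a sum of independent two-valued variables with gaps $\lambda_j$, so
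$$|\hat\psi(\theta)|\le\exp\big(-cm\|\theta\lambda\|^2-\theta^2\epsilon^2/\Lambda^2\big).$$
Put $\theta_0=1/(\Lambda^2\epsilon)$. By (11), this bound is at most $e^{-c\Lambda}$ for $\theta_0\le|\theta|\le\Theta$. For $|\theta|\ge\Theta$ it is at most $e^{-\Lambda^2\theta^2/\Theta^2}$. Hence $\int_{|\theta|\ge\theta_0}|\hat\psi|$ decays faster than any power of $S$.

Fix a Schwartz function $\chi$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $[-1,1]$, and let $\chi_0(z)=\theta_0\chi(\theta_0z)$. Then $\sup|\psi-\psi*\chi_0|$ also decays faster than any power of $S$. Both $\psi$ and $\psi*|\chi_0|$ have integral $o(1)$ outside the interval $|z|\le S(\sqrt m+\Lambda^2)$, whose length is polynomial in $S$. Therefore $\int|\psi-\psi*\chi_0|\to0$.

Finally, a shift by $y$ changes $\psi*\chi_0$ in $L^1$ by at most $|y|\int|\chi_0'|\le K/\Lambda$. ∎

Suppose that $G(S)<c_1\delta$ for arbitrarily large $S$. Let
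$$\epsilon_i=(2\Lambda+3)^i\,\Lambda^2/\Theta,$$
and let $I\ge0$ be the first index with $\epsilon_I\ge1$. Since $\Theta\le K\sqrt S$, we have $I\le1+1/\nu$ for large $S$. Set $\beta=1/(8+4/\nu)$.

For $i<I$, take $\epsilon=\epsilon_i$ and $m$ as in Lemma 8. Lemma 6 gives $|V-\hat V-\Sigma_m|\le\epsilon/2$ with probability $1-o(1)$. Let $U'\sim\psi$ and $U\sim\mathrm{Unif}[0,\Lambda\epsilon]$ be independent. By Lemma 8, $U'+U$ can be coupled to equal $\Sigma_m+(\epsilon/\Lambda)\mathsf N$ with probability $1-o(1)$.

This coupling uses only $\Sigma_m$ and fresh randomness, so $U$ is independent of $(t,\hat V+U')$. Lemma 7, applied to $\hat V+U'$ and $U$, shows that with probability at least $1-3\beta$,
$$N(V,\epsilon_i)\le\frac4{\beta\Lambda}N(V,\epsilon_{i+1}).$$

At the last scale, take $m=\lfloor1/(\delta\Lambda)\rfloor$ and $h=\infty$. Lemmas 6 and 7 and (10) give $N(V,\epsilon_I)\le K\beta^{-1}\epsilon_I\sqrt{\delta\Lambda}\,S$, again with probability at least $1-3\beta$.

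Since $3\beta(I+1)<1$, all these inequalities hold together with positive probability. For constants depending also on $\nu$, we obtain
$$1\le N(V,\epsilon_0)\le K_\nu\,\epsilon_0\sqrt{\delta\Lambda}\,S\le K'_\nu\,\Lambda^{-1/2},$$
a contradiction. Thus $G(S)\ge c_1\Xi(S)S^{-6\nu}$ for all large $S$. As $\nu$ was arbitrary, the proof is complete. ∎

## V. Conclusion and Future Work

At Rényi orders above one, and for exact synthesis, almost every full-support source needs unbounded processor memory to attain its common information. The rate of convergence can depend on the arithmetic of the source parameters.

Two questions remain open. First, the upper bound in Theorem 3(iii) is proved only for finite $s$. At $s=\infty$, deterministic rounding of the weights has a first-order cost, and we do not know whether $\Xi$ still describes the gap. Second, for general sources our lower bound is only qualitative. A polynomial bound would call for a counterpart of Lemma 4.

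## Appendix A: Achievability Proofs

### A. From Mixtures to Codes

The following is the Rényi soft-covering bound of [9], [10], applied to blocks. We include a proof for completeness.

**Lemma 9.** *If $\pi^B=\sum_\omega p_\omega P_\omega\otimes Q_\omega$ is a finite mixture with $S$-state components, then*
$$B\,T^{(S)}_{1+s}\le\bar D:=\sum_\omega p_\omega D_{1+s}(P_\omega\otimes Q_\omega\|\pi^B).$$

*Proof.* Draw $N\ge e^{k(\bar D+2\epsilon)}$ independent words from $p^k$, each conditioned on its $k$ divergences summing to at most $k(\bar D+\epsilon)$. This event has probability $1-o(1)$. Let $\ell(z)$ be the likelihood ratio of one word's output law to $\pi^{Bk}$, and let $\bar\ell(z)$ be its average over the codebook. Then $\mathbb E\ell(z)\le1+o(1)$ uniformly in $z$.

If $s=\infty$, then $\ell\le Ne^{-k\epsilon}$. Chernoff's bound and a union bound over $z$ give $\max\bar\ell\le1+o(1)$ with high probability.

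If $s<\infty$, then $r(z)=N^{-s}\mathbb E\ell(z)^{1+s}$ has $\pi^{Bk}$-mean at most $e^{-sk\epsilon}$. For $s\le1$, the von Bahr–Esseen inequality gives $\mathbb E|\bar\ell-\mathbb E\ell|^{1+s}\le Kr$. For $s>1$, Rosenthal's and Hölder's inequalities bound the same quantity by
$$K\big[r+(\mathbb E\ell^2/N)^{(1+s)/2}\big]\le K\big[r+r^{(1+s)/(2s)}\big].$$
In both cases the average over $z$ tends to zero. By Minkowski's inequality, some sequence of codebooks has vanishing divergence.

Concatenations and prefixes of $S$-state distributions are $S$-state. Data processing therefore handles the remaining blocklengths. ∎

*Proof of Remark 2.* The argument follows [5]. An exact mixture satisfies $D_\infty(P_m\otimes Q_m\|\pi^n)\le\log(1/p_m)$, so Lemma 9 gives $T^{(S)}_\infty\le H(M)/n$.

Conversely, suppose a rate-$R$ code has $D_\infty\le\epsilon$. Then $\pi^n-e^{-\epsilon}P_{X^nY^n}$ is a nonnegative combination of point masses, which need one state each. This gives an exact mixture of entropy at most $\log2+nR+\epsilon n\log(|\mathcal X||\mathcal Y|)$. ∎

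### B. The Statistic to Be Tracked

**Lemma 10.** *Let $g\le\Psi$ be bilinear, with equality at $(u,v)$. Over pairs $(a,a')$ with $\mathbb E_ua=\mathbb E_va'=0$, the function*
$$\mathcal L(a,a')=D_{1+s}(ue^a\otimes ve^{a'}\|\pi)$$
*has minimum $\Psi(u,v)$. The minimum is attained at*
$$f(x)=\kappa[g(u,v)-g(x,v)],\qquad f'(y)=\kappa[g(u,v)-g(u,y)].$$

*Proof.* By (1), $\mathcal L$ is the Lagrange dual function of the concave program (2). That program has the relatively interior feasible point $u\otimes v$. So the dual minimum equals $\Psi(u,v)$ and is attained, say at $(a,a')$.

For $u'\ll u$, insert the optimal coupling of $(u',v)$ in (1):
$$\Psi(u,v)\ge\Psi(u',v)+\kappa^{-1}[\mathbb E_{u'}a-D(u'\|u)].$$
Since $g\le\Psi$, we also have $\Psi(u',v)-\Psi(u,v)\ge-\kappa^{-1}\mathbb E_{u'}f$. Thus $\mathbb E_{u'}[a-f]\le D(u'\|u)$ for all $u'$, which gives
$$\log\mathbb E_ue^{a-f}\le0=\mathbb E_u[a-f].$$
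Equality in Jensen's inequality forces $a=f$ on the support of $u$. The same argument applies to $a'$. ∎

### C. An Exact Finite-State Partition

**Lemma 11.** *Let $(X_t,k_t)$ be independent finite-valued pairs, where each integer $k_t$ ranges over an interval of length $A\ge1$. Let $S\ge12A$, $h=\lfloor S/4\rfloor$, and $\sigma_t=\sum_{i\le t}(k_i-\mathbb Ek_i)$. For arbitrarily large $B$, depending only on $A$ and $S$, there is a function $\Omega$ of $k^B$ such that:*

1. *given $\Omega$, the law of $X^B$ is $S$-state;*
2. *$\Omega$ determines a number $C_B$ with $|\sigma_B-C_B|<h$;*
3. *$H(\Omega)\le KBA^2/S^2$.*

*Proof.* Put $C_0=0$. If $|\sigma_t-C_{t-1}|\ge h$, obtain $C_t$ by moving $C_{t-1}$ a distance $h$ towards $\sigma_t$, and call this a jump. Otherwise let $C_t=C_{t-1}$. Then $|\sigma_t-C_t|<h$ always, and $|\sigma_t-C_t|<A\le h/2$ just after a jump. So $\sigma$ moves by at least $h/2$ between consecutive jumps.

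Let $m$ be the largest power of two not exceeding $(h/A)^2$, and let $B$ be a multiple of $m$. In each segment of length $m$, find the least $\ell\ge0$ such that each of its $2^\ell$ equal subintervals contains at most one jump. For each subinterval, record whether it has an upward jump, a downward jump, or none. Let $\Omega$ be the list of these records. Property 2 is immediate.

If $\ell>j$, then in some subinterval of length $m2^{-j}$ the walk moves at least $h/4$ from its initial value. Hoeffding's maximal inequality gives
$$\mathbb P(\ell>j)\le2^{j+1}e^{-2^j/8}.$$
Each record therefore has entropy at most $\mathbb E[2^\ell\log3+(\ell+1)\log2]\le K$. This proves property 3.

For an attainable $\omega$, the event $\{\Omega=\omega\}$ says exactly that each recorded subinterval contains the listed jumps and no others. Minimality of $\ell$ is then automatic, because the record determines all coarser counts. This event can be checked sequentially by storing $\sigma_t-C_t$ and one bit indicating whether a jump has occurred in the current subinterval. At each time, $\sigma_t-C_t$ lies in a fixed coset of $\mathbb Z$, so there are at most $4h\le S$ non-rejecting states. Conditioning this Markov chain on never rejecting gives another Markov chain on those states. This proves property 1. ∎

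Now fix a mixture $\pi=\sum_wp_wu_w\otimes v_w$ and a scale $\vartheta>0$. For each $w$, choose a random integer $k_w$, jointly distributed with $X\sim u_w$ and ranging over an interval of length $A$. Define
$$a_w(x)=\log\mathbb E\big[e^{(k_w-\mathbb Ek_w)/\vartheta}\,\big|\,X=x\big],$$
and define $a'_w$ in the same way for $Y$. Write $\mathcal L_w$ for the function $\mathcal L$ associated with $(u_w,v_w)$. We claim that, for $S\ge12A$,
$$T^{(S)}_{1+s}\le\sum_wp_w\mathcal L_w(a_w,a'_w)+KA^2/S^2.\tag{12}$$

Draw $w^B$ i.i.d. from $p$. Given $w^B$, apply Lemma 11 independently on the two sides, obtaining labels $\Omega$ and $\Omega'$. Conditioning on $(w^B,\Omega,\Omega')$ expresses $\pi^B$ exactly as a mixture of $S$-state products.

On $\{\Omega=\omega\}$ we have $\sigma_B\ge C_B-h$. For fixed $w^B$, Bayes' rule and Markov's inequality therefore give
$$P(x^B|\omega)\le\frac{e^{(h-C_B)/\vartheta}}{\mathbb P(\Omega=\omega)}\prod_tu_{w_t}(x_t)e^{a_{w_t}(x_t)}.$$
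Also $\mathbb E[h-C_B]\le2h$. So the divergence of the components, averaged over the labels, is at most
$$\sum_t\mathcal L_{w_t}(a_{w_t},a'_{w_t})+\kappa^{-1}\big[H(\Omega)+H(\Omega')+4h/\vartheta\big].$$
Average over $w^B$, apply Lemma 9, and let $B\to\infty$. This proves (12).

### D. Completion of the Upper Bounds

Lemma 9 with $B=1$ gives $T^{(1)}_{1+s}\le C_{1+s}$. Since $G(S)\le G(1)<\infty$, it suffices to prove the other bounds for large $S$.

*Theorem 1(i).* Take an optimal mixture for $\Gamma$, the function $g$ of Section III-B, and $f_w,f'_w$ from Lemma 10. Set $\vartheta=\sqrt S$. Let $k_w$ be an unbiased random rounding of $\vartheta f_w(X)$ to an adjacent integer, and do likewise for $Y$. Then $A\le K\sqrt S$. Hoeffding's lemma gives $a_w\le f_w+1/(8S)$ and $a'_w\le f'_w+1/(8S)$. Hence (12) yields $T^{(S)}_{1+s}\le\Gamma+K/S$.

*Theorem 3.* Use the mixture over $w\in\{\pm1\}^d$ from Section IV-A. By Lemmas 4 and 10, the minimizing function for component $j$ is $-\kappa\lambda_j(w_jx_j-b_j)$.

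Let $q\in\mathbb Z^d$ be nearest to $\theta\lambda$. Take $k_w=-\sum_jq_jw_jX_j$ and $\vartheta=\theta/\kappa$, and do likewise for $Y$. Then $A\le K(1+\theta)$ and
$$a_w(x)=-\kappa\sum_j\frac{q_j}{\theta}(w_jx_j-b_j).$$
The quantity $\mathcal L_w(a_w,a'_w)$ is a sum over the $d$ components.

If $\theta\lambda\in\mathbb Z^d$, this sum equals $\Gamma$ for every $s$. This proves the upper bound in part (i).

For finite $s$, the function $\mathcal L$ has bounded second derivatives, and its first variation in mean-zero directions vanishes at the minimizer. Therefore (12) gives
$$G(S)\le K\frac{\|\theta\lambda\|^2}{\theta^2}+K\frac{(1+\theta)^2}{S^2}.$$
Choose $\theta$ attaining $\Xi(S)$ within a factor of two. By (4), $\theta\le K\sqrt S$, so the condition $S\ge12A$ holds for large $S$. Also $S^{-2}\le K\Xi(S)$. This proves part (iii). ∎

## Appendix B: Proofs of Lemmas 4–6

### A. Proof of Lemma 4

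By continuity, assume $|\xi|,|\eta|<1$. Put $A=(\xi+\eta)^2/4$ and $B=(\xi-\eta)^2/4$. Let $\varphi(\xi)=\sum_{k\ge1}\frac{\xi^{2k}}{2k(2k-1)}$, which is $\log2$ minus the entropy of a bit with mean $\xi$. Up to an additive constant,
$$\Psi(\xi,\eta)=\varphi(\xi)+\varphi(\eta)+\mathcal H(\xi,\eta),\qquad\mathcal H=\max_\gamma\{-J\,\mathbb E_\gamma XY-I_\gamma(X;Y)/s\}.$$
Since $\varphi''\ge1$ and $\frac{d^2}{dA^2}\,2\varphi(\sqrt A)\ge\frac13$,
$$\varphi(\xi)+\varphi(\eta)\ge2\varphi(\sqrt A)+B\ge2\varphi(b)+\frac{\operatorname{artanh}b}{b}(A-\rho)+\frac{(A-\rho)^2}6+B.\tag{13}$$

Let $s<\infty$. Let $r_k$ be the value of $\mathbb EXY$ under the unique coupling that maximizes $-k\,\mathbb EXY-I(X;Y)$. The envelope theorem gives $\mathcal H=-\frac1s\int_0^{sJ}r_k\,dk$. The maximizing coupling has odds ratio $\omega=e^{-4k}$, which means that
$$q(r_k)=A-\omega B,\qquad q(r):=\tfrac14\big[(1+r)^2-\omega(1-r)^2\big].$$
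The function $q$ is convex and increasing on $[-1,1]$, and $(q')^2=\omega+(1-\omega)q$. Let $r_k^0$ correspond to $\xi=\eta=b$, so that $q(r_k^0)=\rho$. The tangent at $r_k^0$ gives
$$r_k-r_k^0\le\frac{A-\rho}{\sqrt{\rho+(1-\rho)\omega}}.$$
Integrating this, and using (3) and (13), we obtain
$$\Psi(\xi,\eta)-\Psi(b,b)\ge\tau(A-\rho)+(A-\rho)^2/6+B.$$

For $s=\infty$, the same inequality follows from $\mathcal H=-J(2\sqrt A-1)$ and $2\sqrt A\le2b+(A-\rho)/b$. In both cases, $A\ge\xi\eta$ and $\tau>0$ complete the proof. ∎

### B. Proof of Lemma 5

By (7), for large $n$ some component $(P,Q)$ of a suitable code has $\Delta\le2c_1n\delta$. Index the $nd$ bits by $i$. Let $\xi_i,\eta_i$ be the independent conditional means from Lemma 2 with $P'=P$, and let $x_i,y_i$ be their expectations.

Lemma 4 implies $(|\xi|-b_i)^2+(\xi-\eta)^2\le K\Phi_i(\xi,\eta)$. By independence,
$$\mathbb E(\xi_i-\eta_i)^2=\operatorname{Var}\xi_i+\operatorname{Var}\eta_i+(x_i-y_i)^2.$$
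Flipping bit $i$ in both sequences preserves $\pi^n$, $\Delta$ and the number of states. So we may assume $x_i\ge0$. Then $(x_i-b_i)^2\le2\operatorname{Var}\xi_i+2\mathbb E(|\xi_i|-b_i)^2$, and (6) yields
$$\sum_i\big[\mathbb E(\xi_i-b_i)^2+(y_i-b_i)^2\big]\le K\Delta.\tag{14}$$
The chain rule, with each relative entropy bounded by the $\chi^2$-divergence, gives $D(P\|\mu^n)\le K\Delta$.

Next, let $P'\ll P$ have bit means $x'_i$. By (5), Lemma 4 and Jensen's inequality,
$$\sum_i\Big[\tfrac14(x'_i-y_i)^2+\tau_iy_i(x'_i-x_i)\Big]\le\Delta+\kappa^{-1}D(P'\|P).$$
Moreover,
$$\tau_i(b_i-y_i)(x'_i-x_i)\le\tfrac14(x'_i-y_i)^2+K\big[(x_i-b_i)^2+(y_i-b_i)^2\big].$$
Combining these with (14) and $\lambda_i=\tau_ib_i$ gives
$$\mathbb E_{P'}W-\mathbb E_PW-D(P'\|P)\le K\Delta.$$
The maximum of the left side over $P'$ is $\log\mathbb E_Pe^{W-\mathbb E_PW}$. Choosing $c_1$ small completes the proof. ∎

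### C. Proof of Lemma 6

Let $k=mL$. Take $\ell$ uniform on $\{1,\dots,L\}$, independent of everything else, and put $t_0=t-\ell m$. The condition $0\le t_0\le n-k$ fails with probability at most $k/n$. On that event, set $\hat V=0$ and draw $\Sigma_m$ afresh. Otherwise set
$$\hat V=\frac{\phi_{t_0}(Z_{t_0})}{2\kappa}+\frac12\sum_{i=t_0+1}^{t-m}\langle\lambda,X_i\rangle+\frac m2\langle\lambda,\mathbf b\rangle.$$

Let $D_{t_0}$ be the relative entropy of the law of $X_{t_0+1}^{t_0+k}$ from $\mu^k$. Windows whose starting times are congruent modulo $k$ are disjoint, so $\sum_{t_0}D_{t_0}\le kn\delta$. Conditioning on $Z_{t_0}$ increases $D_{t_0}$ by at most $\log S$.

Apply the chain rule to the $L$ subwindows of length $m$. It shows that the conditional relative entropy of $X_{t-m+1}^t$ from $\mu^m$, given $(t,\ell,Z_{t_0},X_{t_0+1}^{t-m})$, has average at most $m\delta+(\log S)/L$. Here the exceptional event is counted as zero.

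By Pinsker's inequality and maximal coupling, there is $\tilde X^m\sim\mu^m$, independent of these conditioning variables, that differs from $X_{t-m+1}^t$ with probability at most $\sqrt{m\delta+(\log S)/L}$. Use it to define $\Sigma_m$.

When the two strings agree, $2\kappa(V-\hat V-\Sigma_m)$ is the error in Lemma 3 over the interval $(t_0,t]$. The corresponding $\varepsilon$ has average at most $k\delta$. Jensen's and Markov's inequalities now give the stated bound. ∎

## Appendix C: Proof of Corollary 1

Put $\alpha=\lambda/\lambda_1$. If $\theta\lambda_1\ge1/2$ and $q$ is the nearest positive integer, then $q$ is comparable to $\theta$ and $\|q\alpha\|\le K\|\theta\lambda\|$. For smaller $\theta$ we have $\|\theta\lambda\|/\theta\ge\lambda_1$. Together with the choices $\theta=q/\lambda_1$, this shows that $\Xi(S)$ is within constant factors of
$$\min_{q\in\mathbb N}\Big\{\frac{\|q\alpha\|^2}{q^2}+\frac{q^2}{S^2}\Big\}.\tag{15}$$

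*Part (i).* By the Borel–Cantelli lemma, almost every $(\alpha_2,\dots,\alpha_d)$ satisfies $\|q\alpha\|\ge c_\epsilon q^{-1/(d-1)-\epsilon}$ for every $\epsilon>0$ and all $q$. This bounds (15) below by $S^{-2d/(2d-1)-o(1)}$.

For $Q=S^{(d-1)/(2d-1)}$, Dirichlet's theorem supplies $q\le Q$ with $\|q\alpha\|\le KQ^{-1/(d-1)}$. The preceding inequality forces $q\ge Q^{1-o(1)}$, which gives the matching upper bound.

The function $\lambda(\rho)$ is analytic and positive, and it tends to zero with $\rho$. It is therefore a local diffeomorphism outside a discrete set, so the exceptional correlations form a null set. Theorem 3 now gives the claim.

*Part (ii).* Such sources exist because the range of $\lambda(\rho)$ is a nondegenerate interval. Choose fractions $p/r$ with $\zeta=|\alpha_2-p/r|\to0$ and $r=\zeta^{-o(1)}$.

At $S=\lceil r/\zeta\rceil$, the choice $q=r$ in (15) gives $\Xi(S)\le K\zeta^2=S^{-2+o(1)}$.

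Every fraction with denominator $q\le1/(2r\zeta)$ is at distance at least $\zeta$ from $\alpha_2$. At $S=\lceil1/(r\zeta^2)\rceil$, every larger $q$ has $q/S\ge c\zeta$. For these $S$ we thus have $\Xi(S)\ge c\zeta^2=S^{-1-o(1)}$.

Theorems 1(i) and 3 complete the proof. ∎
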